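\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\begin{document}

\title{Minimax regret and data-driven harmonic truncation for linear time-periodic systems with measured state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, the cost of learning to control a continuous-time linear time-periodic (LTP) system whose state and input matrices $A$ and $B$ have infinitely many unknown harmonics. The period is known, the state is measured exactly and is driven by standard white noise, and the cost is quadratic with unit weights. The prior information is one number that bounds the coefficients, some unknown stabilizing Lipschitz gain, and the stability constants of that gain. For a given horizon of $N$ periods, we construct a controller whose expected regret on every such plant is at most a constant times
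\[
\min_{p\ge0}\big\{\sqrt{N(p+1)}+N\|B-B|_p\|_{L^2}^2\big\},
\]
where $B|_p$ is the Fourier truncation of order $p$. We prove a matching minimax lower bound for every prescribed decay of the truncation error. Smoothness $s$ of $B$ gives the rate $N^{(2s+1)/(4s+1)}$, while $A$ only needs to be bounded and measurable. The controller selects the truncation order from data, so it attains all these rates without knowing the decay and without any logarithmic loss.
\end{abstract}

\section{Introduction}

Rotating machines, power converters and nonlinear plants operated near a cycle are commonly described by linear time-periodic (LTP) models \cite{BC}. Harmonic modelling turns such a model into a time-invariant one of infinite dimension, whose parameters are the Fourier coefficients, or phasors, of the state and input matrices \cite{Blin}. When the phasors are known, linear-quadratic (LQ) controllers can be computed from them \cite{RD}. Otherwise they must be learned, and one has to decide how many of them are worth learning.

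Subspace methods identify periodic systems in discrete time \cite{Yin}. In continuous time, Vernerey, Riedinger, Iannelli and Daafouz \cite{VRID} estimate the phasors up to an order $p$ by least squares, without differentiating the state. Their error bound concerns noise-free data and involves the inverse of a data matrix that depends on $p$. The order is left to trial and error \cite[Remark 2]{VRID}. Pang and Jiang \cite{PJ} learn a nearly optimal periodic gain in a sufficiently large Fourier basis. These works do not say which order a control task calls for, or what it costs to learn the plant to that order.

The usual measure of this cost is the regret. For time-invariant plants its minimax order over a horizon $N$ is $\sqrt N$, up to logarithms \cite{AS,MTR,SF,CCK}. Structured finite-dimensional families are studied in \cite{Liu}. A fixed, misspecified basis adds a term linear in $N$ \cite{LRM}. The closest nonparametric result we know is due to Luo, Gupta and Kolar \cite{LGK}. For discrete-time, nonperiodic plants of unknown total variation $V$, with stabilizing gains supplied, they obtain the optimal regret $V^{2/5}N^{3/5}$ up to logarithms. Selecting a model online is difficult because the right amount of exploration depends on the model. For nested linear contextual bandits, the guarantees of \cite{FKL} lose a polynomial factor when the true dimension is small. For continuum-armed bandits, adaptation to unknown smoothness is impossible \cite{LC}.

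We show that for LTP systems the truncation order can be selected at the price of a constant factor. We assume a known period and horizon, exact state measurements, standard white process noise, unit cost weights, and a known bound on the coefficients and on their stabilizability (Assumption~\ref{as}). The plant may be unstable, and no stabilizing gain is supplied. Theorem~\ref{th:upper} gives one controller whose regret over $N$ periods is, on each such plant $(A,B)$, at most a constant times
\begin{equation}\label{oracle}
\Upsilon_N(B):=\min_{p\ge0}\big\{\sqrt{N(p+1)}+N\|B-B|_p\|_2^2\big\}.
\end{equation}
Theorem~\ref{th:lower} and Corollary~\ref{cor} show that this is the minimax regret for every prescribed decay of $\|B-B|_p\|_2$. The harmonic content of $A$ does not appear in \eqref{oracle}. The constants are large, and we make no claim of computational efficiency.

The upper bound rests on three facts. First, the optimal gain depends on $A$ only through its mean and its primitive. Second, all phasors can be estimated from one trajectory with constants that do not depend on their order. For this we apply the decorrelation recursion of \cite{DMST} at each phase of the period, with a modified regularization. Third, about $\sqrt N$ periods suffice to decide, for all frequency bands at once, which ones are worth learning. That detection is cheaper than estimation is classical \cite{IS} and is the basis of \cite{FKL}. In the Gaussian white noise model, however, testing all scales at once costs an iterated logarithm \cite{Sp}. We avoid this loss by concentrating part of the probing energy on random arcs of the period. Uneven sensing energy has been used for sparse detection in \cite{HCN}.

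Section II recalls periodic LQ control and Section III states the problem. Section IV constructs the controller and proves its optimality. Section V evaluates the rates on examples.

{\bf Notations:} The period is $1$, and ``periodic'' means $1$-periodic. $|\cdot|$ is the Euclidean or Frobenius norm. For periodic matrix functions, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $L^2$ and $L^\infty$ norms over one period, and $\langle F,G\rangle=\int_0^1\tr(F^\top G)$. The phasors of $F$ are $F_k=\int_0^1F(t)e^{-2\pi\mathrm ikt}dt$, and
\[
F|_p(t)=\sum_{|k|\le p}F_ke^{2\pi\mathrm ikt},\qquad
\|F\|_{-1}^2=|F_0|^2+\sum_{k\ne0}\frac{|F_k|^2}{(2\pi k)^2}\le\|F\|_2^2 .
\]
Thus $\|F\|_{-1}^2=|F_0|^2+\|V\|_2^2$ if $F=F_0+\dot V$ with $V$ periodic and of zero mean. $\Phi_F(t,s)$ is the transition matrix of $\dot x=Fx$. The Fej\'er kernel $\mathsf F_\ell(t)=\sum_k(1-|k|/\ell)_+e^{2\pi\mathrm ikt}$ satisfies $0\le\mathsf F_\ell(t)\le1/(4\ell t^2)$ for $|t|\le1/2$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the dimensions $n,m$ and on the bound, $L$ or $\kappa$, in force.

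\section{Preliminaries on periodic LQ control}

\begin{definition}
A periodic matrix function $F$ is \emph{$\kappa$-stable} if $\|F\|_\infty\le\kappa$ and $|\Phi_F(t,s)|\le\kappa e^{-(t-s)/\kappa}$ for all $t\ge s$. A bounded measurable periodic pair $(A,B)$ is \emph{stabilizable} if $A-BK$ is $\kappa$-stable for some $\kappa$ and some bounded periodic gain $K$.
\end{definition}

Let $(A,B)$ be stabilizable. The minimum of $\int_t^\infty(|x|^2+|u|^2)$ along $\dot x=Ax+Bu$ is a quadratic form $x(t)^\top P(t)x(t)$. The matrix $P$ is periodic and Lipschitz, it solves
\begin{equation}\label{ric}
-\dot P=A^\top P+PA-PBB^\top P+\Id\quad a.e.,
\end{equation}
and the optimal control is $u=-K_*x$ with $K_*=B^\top P$ \cite{Kal,BC}. We write $F_*=A-BK_*$.

Suppose that $A,B,K$ are bounded by $\kappa$ and that $A-BK$ is $\kappa$-stable. Then
\begin{equation}\label{unif}
c\,\Id\preceq P\preceq C\,\Id,\qquad\|\dot P\|_\infty\le C,\qquad F_*\text{ is $C$-stable}.
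\end{equation}
Indeed, the cost of the gain $K$ bounds $P$ from above, and hence bounds $\dot P$ and $F_*$. Along $\dot x=F_*x$ we have $\frac d{dt}x^\top Px\le-|x|^2$. Integrating over one period bounds $P$ from below, and the same inequality then gives exponential decay.

\section{Problem formulation}

We consider the LTP system
\begin{equation}\label{sys}
dx=\big(A(t)x+B(t)u\big)dt+dW,\qquad x(0)=0,
\end{equation}
where $x(t)\in\R^n$, $u(t)\in\R^m$, $W$ is a standard Brownian motion in $\R^n$, and $A,B$ are unknown real measurable periodic functions.

\begin{assumption}\label{as}
The state is measured exactly and continuously. The period, the horizon $N\in\mathbb N$ and a number $L$ are known. The plant belongs to the set $\mathcal P_L$ of pairs with $\|A\|_\infty,\|B\|_\infty\le L$ for which some periodic $L$-Lipschitz gain $K$ with $\|K\|_\infty\le L$ makes $A-BK$ $L$-stable.
\end{assumption}

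This gain is not known. No smoothness of $A$ or $B$ is required, and every stabilizable pair lies in some $\mathcal P_L$ (Remark~\ref{rem:norm}).

A \emph{controller} is a nonanticipative function of the state and of a random seed independent of $W$. For the plants under consideration, it must give \eqref{sys} a unique strong solution with $\E\int_0^N|u|^2<\infty$. The optimal average cost for a known plant is $J_*=\int_0^1\tr P$, and the \emph{regret} is
\[
R_N(A,B):=\E\int_0^N(|x|^2+|u|^2)\,dt-NJ_* .
\]
By It\^o's formula and \eqref{ric},
\begin{equation}\label{square}
R_N=D_N-\E\big[x(N)^\top P(0)x(N)\big],\qquad D_N:=\E\int_0^N|u+K_*x|^2dt .
\end{equation}

\begin{problem}\label{pb}
Under Assumption~\ref{as}, find the order of the smallest achievable worst-case regret in terms of the decay of the phasors, and attain it with a controller that does not know this decay.
\end{problem}

\section{Main results}

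We first determine the norms in which a model must be accurate. We then construct an estimator and a rule for the truncation order, and combine them into a controller. The last subsection proves the lower bound.

\subsection{The model error that matters for control}

The first lemma is a uniform version of the classical averaging argument.

\begin{lemma}\label{lem:avg}
For every $\kappa$ there are $\delta,\kappa'>0$ such that, if $F$ is $\kappa$-stable, $\|F'\|_\infty\le\kappa$ and $\|F'-F\|_{-1}\le\delta$, then $F'$ is $\kappa'$-stable.
\end{lemma}
\begin{proof}
Take $\delta\le1$ and write $F'-F=\Delta_0+\dot V$ with $\Delta_0$ constant and $|\Delta_0|,\|V\|_2\le\delta$. Since $V$ is $4\kappa$-Lipschitz, $\|V\|_\infty\le C\delta^{2/3}$. Fix $h$ with $\kappa e^{-h/\kappa}\le1/4$. We have
\[
\Phi_{F'}(s+h,s)-\Phi_F(s+h,s)=\int_s^{s+h}\Phi_{F'}(s+h,t)\big(\Delta_0+\dot V(t)\big)\Phi_F(t,s)\,dt .
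\]
Integration by parts bounds the right side by $C\delta^{2/3}$. For small $\delta$ this gives $|\Phi_{F'}(s+h,s)|\le1/2$ for all $s$.
\end{proof}

\begin{proposition}\label{prop:pert}
There are $\delta_0,\kappa_0,C$, depending only on $(n,m,L)$, with the following property. Let $(A,B)\in\mathcal P_L$, let $\|\tilde A\|_\infty,\|\tilde B\|_\infty\le L$, and suppose that
\begin{equation}\label{delta}
\delta:=\|\tilde A-A\|_{-1}+\|\tilde B-B\|_2
\end{equation}
is at most $\delta_0$. Then $(\tilde A,\tilde B)$ is stabilizable, and its optimal gain $\tilde K$ satisfies
\[
\|\tilde K\|_\infty\le\kappa_0,\qquad\|\tilde K-K_*\|_2\le C\delta,\qquad A-B\tilde K\text{ is $\kappa_0$-stable}.
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:avg}, the gain of Assumption~\ref{as} stabilizes $(\tilde A,\tilde B)$ with uniform constants. So \eqref{unif} also holds for $\tilde P$ and $\tilde F=\tilde A-\tilde B\tilde K$, and $\tilde K$ is bounded. Subtracting the Riccati equations shows that $\Pi=\tilde P-P$ solves $-\dot\Pi=\tilde F^\top\Pi+\Pi F_*+H$, where
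\[
H=\tilde P(\tilde A-A)+(\tilde A-A)^\top P-\tilde P(\tilde B\tilde B^\top-BB^\top)P .
\]
Hence $\Pi(t)=\int_t^\infty\Phi_{\tilde F}(s,t)^\top H(s)\Phi_{F_*}(s,t)\,ds$. Write $\tilde A-A=\Delta_0+\dot V$ as above and integrate the two terms containing $\dot V$ by parts. By \eqref{unif},
\[
|\Pi(t)|\le C|V(t)|+C\int_t^\infty e^{-c(s-t)}\big(|\Delta_0|+|V|+|\tilde B-B|\big)ds\le C\big(|V(t)|+\delta\big).
\]
Thus $\|\Pi\|_2\le C\delta$, and so $\|\tilde K-K_*\|_2\le C\delta$. After reducing $\delta_0$, Lemma~\ref{lem:avg} applied to $F_*$ and $A-B\tilde K$ gives the last claim.
\end{proof}

\begin{remark}\label{rem:norm}
The Fej\'er means of a bounded gain are Lipschitz, stay bounded and converge to it in $L^2$. By Lemma~\ref{lem:avg}, every stabilizable pair therefore lies in some $\mathcal P_L$. Note also that $L^\infty$ could not serve in \eqref{delta}. A uniform limit of trigonometric polynomials is continuous, so the convergence $\|A-A|_p\|_\infty\to0$ stated in \cite[Theorem 2]{VRID} fails for a square wave.
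\end{remark}

\subsection{Identifying all phasors from one trajectory}

An \emph{envelope} is a bounded periodic scalar function $a\ge1$ with $\|a\|_2\le3$. Let $\eta(t)\in\R^m$ be constant on each period $[k,k+1)$, with independent standard Gaussian values drawn from the seed. An \emph{experiment} of length $M\in\mathbb N$ applies
\[
u(t)=-K(t)x(t)+a(t)\eta(t)
\]
during $M$ periods. It starts at an integer time, which we take as the origin, from an arbitrary state. With $z=(x,\eta)\in\R^d$ and $d=n+m$, the system becomes
\[
dx=\Theta z\,dt+dW,\qquad\Theta=[\,A-BK\quad aB\,].
\]
Given $\mu>0$, set $\Psi(t)=\Id_d$ for $0\le t<1$, and define, one period after another,
\begin{equation}\label{rec}
v(t)=\frac{\Psi(t)^\top z(t)}{\mu|\Psi(t)|+|z(t)|^2},\qquad\Psi(t+1)=\Psi(t)-z(t)v(t)^\top .
\end{equation}
At each phase this is the recursion of \cite{DMST}, with the constant regularization parameter replaced by $\mu|\Psi|$. The change lets us remove the bias without a logarithmic increase in variance.

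The estimates are linear functionals of bounded periodic test functions $\phi$ of suitable size:
\[
\langle\hat\Theta,\phi\rangle=\int_0^M(\phi v)^\top dx,\qquad
\langle\hat B,\phi\rangle=\big\langle\hat\Theta,[\,0\quad\phi/a\,]\big\rangle,\qquad
\langle\hat A,\phi\rangle=\big\langle\hat\Theta,[\,\phi\quad\phi K^\top/a\,]\big\rangle .
\]
The integral is an It\^o integral. Testing against sines and cosines defines the estimated phasors, and hence $\hat A|_p$ and $\hat B|_p$ for every $p$.

\begin{theorem}\label{th:id}
Let $A,B,K$ be bounded by $\kappa$, let $A-BK$ be $\kappa$-stable, and fix $x(0)$ and an envelope $a$. There are $c_0,c,C$, depending only on $(n,m,\kappa)$, such that the following holds with
\[
\mu=c_0M,\qquad\nu=\sqrt d/\mu,\qquad\varrho=(1+|x(0)|^2)e^{-c\sqrt M}.
\]
\begin{enumerate}
\item[(i)] $\langle\hat B,\phi\rangle=\langle B+b,\phi\rangle+\xi(\phi)$, where $\E\|b\|_2^2\le C\varrho$, $\xi$ is linear, and $\E e^{\xi(\phi)}\le\exp(\nu\|\phi/a\|_2^2/2)$.
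\item[(ii)] For every $p\ge0$,
\[
\E\|\hat B|_p-B\|_2^2\le\|B-B|_p\|_2^2+C\frac{p+1}M+C\varrho ,
\]
and the same inequality holds with $A$ in place of $B$.
\item[(iii)] $\E\|\hat A|_M-A\|_{-1}^2\le C/M+C\varrho$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a phase $\theta\in[0,1)$. In this proof, $z_k,v_k,\Psi_k$ denote values at time $\theta+k$, and $\rho_k=|\Psi_k|$. Since $\Psi_{k+1}=\big(\Id-z_kz_k^\top/(\mu\rho_k+|z_k|^2)\big)\Psi_k$, every $\Psi_k$ is invertible. Expanding the square in \eqref{rec} gives
\[
\rho_k^2-\rho_{k+1}^2=(2\mu\rho_k+|z_k|^2)|v_k|^2 .
\]
So $\rho_k$ is nonincreasing, with $\rho_0=\sqrt d$. Using $\rho_k^2-\rho_{k+1}^2\le2\rho_k(\rho_k-\rho_{k+1})$ and $1-y\le\log(1/y)$, we obtain
\begin{gather}
\mu|v_k|^2\le\rho_k-\rho_{k+1},\label{budget}\\
\frac{|\Psi_k^\top z_k|^2}{2\rho_k^2}\le\mu(\rho_k-\rho_{k+1})+|z_k|^2\log\frac{\rho_k}{\rho_{k+1}} .\label{progress}
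\end{gather}

\emph{Noise.} Put $\bar\Psi(\theta)=\Psi_M$. Since $\sum_{k<M}z_kv_k^\top=\Id-\bar\Psi(\theta)$,
\begin{equation}\label{decomp}
\langle\hat\Theta,\phi\rangle=\langle\Theta-\Theta\bar\Psi,\phi\rangle+\int_0^M(\phi v)^\top dW .
\end{equation}
By \eqref{budget}, $\sum_k|v_k|^2\le\nu$ at every phase. So the last integral has quadratic variation at most $\nu\|\phi\|_2^2$ on every path. Its variance is at most $\nu\|\phi\|_2^2$, and its exponential has mean at most $\exp(\nu\|\phi\|_2^2/2)$.

\emph{Bias.} We claim that $\E\rho_M^2\le C\varrho$, uniformly in $\theta$. As $\rho_M^2\le d$ and we may take $c\le1$, it suffices to treat $|x(0)|^2\le e^{\sqrt M}$. Then, for $M/2\le k<M$, the vector $z_k$ is Gaussian with bounded mean and covariance. Hence $|z_k|^2\le\sqrt M$ for all these $k$, except with probability $Ce^{-c\sqrt M}$.

Condition on the past up to time $\theta+k-1$, which determines $\Psi_k$. Up to a known vector, $z_k=(H\eta(k)+w,\eta(k))$. Here $|H|\le C$, and $w$ is Gaussian, independent of $\eta(k)$, with covariance at least $c\,\Id$. So $z_k$ is conditionally Gaussian with covariance at least $c\,\Id$. Project it on the leading left singular vector of $\Psi_k$. This shows that, for some $c_1>0$, the event $|\Psi_k^\top z_k|^2\ge c_1\rho_k^2$ has conditional probability at least $1/2$.

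By Azuma's inequality, this event occurs for at least $M/8$ indices $k\in[M/2,M)$, except with probability $Ce^{-cM}$. Outside the two exceptional events, summing \eqref{progress} over $k\in[M/2,M)$ gives
\[
c_1M/16\le\mu\sqrt d+\sqrt M\log(\sqrt d/\rho_M).
\]
With $c_0=c_1/(32\sqrt d)$ we get $\rho_M\le\sqrt d\,e^{-c_1\sqrt M/32}$. This proves the claim, and hence $\E\|\Theta\bar\Psi\|_2^2\le C\varrho$.

\emph{Conclusion.} The formulas for $\hat A$ and $\hat B$ return $A$ and $B$ when $\hat\Theta$ is replaced by $\Theta$. The maps they apply to $\phi$ are bounded on $L^2$. So \eqref{decomp} gives (i) and a similar decomposition of $\hat A$. The noise in each estimated phasor has variance at most $C/M$. Summing over $|k|\le p$ gives (ii). For (iii), use that the weights in $\|\cdot\|_{-1}$ are summable and that $\|A-A|_M\|_{-1}\le\|A\|_2/M$.
\end{proof}

\subsection{Selecting the truncation order}

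Learning the phasors of order about $2^j$ costs about $\sqrt{N2^j}$. Ignoring them costs $N$ times their energy. We therefore compare this energy with
\[
\tau_j:=\sqrt{2^j/N}.
\]
Let $N\ge16$, and let $J$ be the largest integer with $2^{J+1}\le N/4$. For $1\le j\le J$, let $G_j$ be the periodic convolution with
\[
g_j=\mathsf V_{2^{j+1}}-\mathsf V_{2^{j-1}},\qquad\mathsf V_\ell=2\mathsf F_{2\ell}-\mathsf F_\ell .
\]
The Fourier multiplier of $G_j$ lies in $[0,1]$. It equals $1$ for $2^j\le|k|\le2^{j+1}$ and vanishes unless $2^{j-1}<|k|<2^{j+2}$. Moreover,
\begin{equation}\label{kernel}
\|g_j\|_2^2\le2^{j+3},\qquad|g_j(t)|\le C2^{-j}t^{-2}\quad\text{for }|t|\le1/2 .
\end{equation}

For each $j$, cut the circle $\R/\mathbb Z$ into a family $\mathcal I_j$ of $j^{14}$ equal arcs. Draw $j^8$ of them uniformly without replacement, and call their union $S_j$. Let $S_j^+$ be the union of the drawn arcs and their neighbours. Its measure is at most $3j^{-6}$, so
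\[
a^2=1+\sum_{j=1}^Jj^4\,\mathbf 1_{S_j^+}
\]
defines an envelope. Run two consecutive experiments of length $\lceil\sqrt N\rceil$ with this envelope, and let $\hat B',\hat B''$ be their estimates. For $E\in\mathcal I_j$ or $E=S_j$, put
\[
Q_j(E)=\langle\mathbf 1_EG_j\hat B',\mathbf 1_EG_j\hat B''\rangle .
\]
With a constant $C_*$ and $\epsilon_j=6C_*\tau_jj^{-6}$, define
\[
Z_j=\sum_{I\in\mathcal I_j}\big(Q_j(I)-\epsilon_j\big)_++j^6\big(Q_j(S_j)-\epsilon_j\big)_+ .
\]
The first term detects energy concentrated on a few arcs. The second detects energy spread over many arcs, by examining a random sample of them under stronger probing. Let $\hat\jmath$ be the largest $j$ with $Z_j>\tau_j$, or $0$ if there is none. The selected order is $\hat p=2^{\hat\jmath+1}\le N/4$.

\begin{theorem}\label{th:order}
Let $A,B,K$ be as in Theorem~\ref{th:id}. Let the initial state be independent of the arcs and of the subsequent noise and probing, with $\E|x(0)|^2\le N$. For a suitable $C_*=C_*(n,m,\kappa)$,
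\[
\E\big[\sqrt{N\hat p}+N\|B-B|_{\hat p}\|_2^2\big]\le C\,\Upsilon_N(B).
\]
\end{theorem}
\begin{proof}
In Steps 1--3 we fix $j$ and drop it from $Q,Z,S,\tau,\epsilon$. Put
\[
q(E)=\|\mathbf 1_EG_jB\|_2^2,\qquad q_j=\|G_jB\|_2^2=\sum_{I\in\mathcal I_j}q(I),\qquad\gamma=C_*\tau j^{-7},
\]
so that $\epsilon=6j\gamma$. Steps 1 and 2 are conditional on all drawn arcs.

\emph{Step 1: size of the noise.} The operator $T=\mathbf 1_EG_j$ has finite rank and $\|T\|\le1$. By \eqref{kernel}, its Hilbert--Schmidt norm satisfies $\|T\|_{\HS}^2\le C2^j\operatorname{meas}(E)$. By Theorem~\ref{th:id}(i),
\[
T\hat B'=f+Tb'+X',\qquad T\hat B''=f+Tb''+X'',\qquad f=TB,
\]
where
\begin{equation}\label{subg}
\E e^{\langle X',\phi\rangle}\le e^{\langle\phi,\Gamma\phi\rangle/2},\qquad\Gamma=\nu\,Ta^{-2}T^*,\qquad\nu\le CN^{-1/2}.
\end{equation}
The same bound holds for $X''$ conditionally on the first experiment.

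We have $\|\Gamma\|_{\HS}\le\nu\|T\|_{\HS}\|a^{-2}T^*\|$. For a single arc this is at most $C\tau j^{-7}$. For $E=S$, split $a^{-2}T^*$ into its parts on $S_j^+$ and outside $S_j^+$. Young's inequality and \eqref{kernel} give
\[
\|a^{-2}T^*\|\le j^{-4}+\int_{j^{-14}\le|t|\le1/2}|g_j(t)|\,dt\le j^{-4}+Cj^{14}2^{-j}\le Cj^{-4}.
\]
Since $\operatorname{meas}(S)=j^{-6}$, we again find $\|\Gamma\|_{\HS}\le C\tau j^{-7}$. We choose $C_*$ so that $\|\Gamma\|_{\HS}\le\gamma$ in both cases.

\emph{Step 2: deviations of $Q(E)$.} Let $Q^\circ=\langle f+X',f+X''\rangle$. The right side of \eqref{subg} is the moment generating function of a centred Gaussian vector with covariance $\Gamma$. To bound $\E e^{sQ^\circ}$ from above, we may therefore replace first $X''$ and then $X'$ by independent Gaussian vectors of this law. Let $\lambda_l$ be the eigenvalues of $\Gamma$ and $f_l$ the corresponding coordinates of $f$. For $s=\pm1/(3\gamma)$, the Gaussian integral gives
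\[
\E e^{s(Q^\circ-q(E))}\le\prod_l(1-s^2\lambda_l^2)^{-1/2}\exp\Big(\frac{s^2\lambda_lf_l^2}{1-s\lambda_l}\Big)\le\sqrt{9/8}\;e^{|s|q(E)/2},
\]
because $\sum_ls^2\lambda_l^2\le1/9$. Hence $\zeta^\circ=|Q^\circ-q(E)|-q(E)/2$ satisfies $\E e^{\zeta^\circ/(3\gamma)}\le3$, and so $\E(\zeta^\circ-\epsilon)_+\le9\gamma e^{-2j}$.

The biases $b',b''$ have mean square norm at most $CNe^{-cN^{1/4}}$. The vectors $X',X''$ have mean square norm at most $\tr\Gamma\le C\sqrt N$. By Cauchy--Schwarz, $\E|Q(E)-Q^\circ|\le CN^{-2}$. Now put
\[
\zeta(E)=|Q(E)-q(E)|-\tfrac12q(E),\qquad Y=\sum_{I\in\mathcal I_j}\big(\zeta(I)-\epsilon\big)_++j^6\big(\zeta(S)-\epsilon\big)_+ .
\]
Since $j\le\log_2N$ and $\tau2^{-j}\ge1/N$,
\begin{equation}\label{EY}
\E Y\le2j^{14}\big(9\gamma e^{-2j}+CN^{-2}\big)\le C\tau2^{-j}.
\end{equation}

\emph{Step 3: the two errors of the test.} We now also average over the arcs. For each set $E$, the definition of $\zeta$ gives
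\begin{equation}\label{sandwich}
\tfrac12(q-4\epsilon)_+-(\zeta-\epsilon)_+\le(Q-\epsilon)_+\le\tfrac32q+(\zeta-\epsilon)_+ .
\end{equation}
Each arc is drawn with probability $j^{-6}$, so $\E[j^6q(S)]=q_j$ and $\E Z\le3q_j+\E Y$. By Markov's inequality,
\begin{equation}\label{alarm}
\tau\,\Prob(Z>\tau)\le3\min(q_j,\tau)+C\tau2^{-j}.
\end{equation}

For the other error, let $U=j^6\sum_{I\subset S}\min(q(I),4\epsilon)$. Then $U\le j^6q(S)$ and $\E U+\sum_I(q(I)-4\epsilon)_+=q_j$. The events $\{I\subset S\}$ are negatively correlated, so
\[
\operatorname{Var}U\le j^6\sum_I\min(q(I),4\epsilon)^2\le24C_*\tau q_j .
\]
The left inequality in \eqref{sandwich} yields
\[
2(Z+Y)\ge q_j+(U-\E U)-24C_*\tau .
\]
Suppose that $q_j\ge(4+48C_*)\tau$. Then $Z\le\tau$ forces $Y\ge q_j/8$ or $|U-\E U|\ge q_j/4$. By \eqref{EY} and the inequalities of Markov and Chebyshev, this has probability at most $C\tau/q_j$. For every value of $q_j$ we conclude that
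\begin{equation}\label{miss}
q_j\,\Prob(Z\le\tau)\le C\min(q_j,\tau).
\end{equation}

\emph{Step 4: summation.} By the definition of $\hat p$,
\begin{align*}
\sqrt{\hat p/N}&\le\sqrt{2/N}+\sqrt2\sum_{j\le J}\tau_j\mathbf 1_{\{Z_j>\tau_j\}},\\
\|B-B|_{\hat p}\|_2^2&\le\sum_{j\le J}q_j\mathbf 1_{\{Z_j\le\tau_j\}}+\|B-B|_{2^{J+1}}\|_2^2 .
\end{align*}
Take expectations and use \eqref{alarm} and \eqref{miss}. We have $\sum_j\tau_j2^{-j}\le CN^{-1/2}$. Let $p$ attain the minimum in \eqref{oracle}. Each frequency meets at most three multipliers, so
\[
\sum_j\min(q_j,\tau_j)\le\sum_{2^{j-1}<p}\tau_j+\sum_{2^{j-1}\ge p}q_j\le C\sqrt{p/N}+3\|B-B|_p\|_2^2 .
\]
Finally, $\|B-B|_{2^{J+1}}\|_2^2\le\|B-B|_p\|_2^2$ if $p\le2^{J+1}$. Otherwise $p>N/8$, and this term is at most $\kappa^2\le C\sqrt{p/N}$. Multiplying by $N$ completes the proof.
\end{proof}

\subsection{An adaptive controller}

Theorems~\ref{th:id} and~\ref{th:order} need a stabilizing gain. We find one by switching through a finite list, an idea due to Fu and Barmish \cite{FB}.

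Call a gain $K$ \emph{good} if $A-BK$ is $\kappa_0$-stable. The gains allowed in Assumption~\ref{as} form a compact set for $\|\cdot\|_\infty$. By Lemma~\ref{lem:avg}, after enlarging $\kappa_0\ge L$, a fine enough finite net $\mathcal K$ of this set contains a good gain for every plant in $\mathcal P_L$. Its size $r$ depends only on $(n,m,L)$.

We take $N$ larger than a constant, and let
\[
\Omega=\max_{0\le k<N}\Big(|\eta(k)|+\sup_{k\le t\le k+1}|W(t)-W(k)|\Big).
\]
Gaussian tails give $\Prob(\Omega>\log N)\le CN^{-4}$ and $\E\Omega^4\le CN$. Suppose that a gain with $\kappa$-stable closed loop is applied on $[s,t]\subset[0,N]$, with or without probing. Variation of constants, with an integration by parts on each period, gives the pathwise bound
\begin{equation}\label{iss}
|x(t)|\le C_\kappa(|x(s)|+\Omega),\qquad C_\kappa\ge1 .
\end{equation}
Put $\Lambda=2C_{\kappa_0}+1$ and $h=\lceil N^{1/4}\rceil$.

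A \emph{search} starts at a stopping time $s$, with a list of at most $r+1$ gains bounded by $\kappa_0$. Let $y=\max(\log N,|x(s)|)$. The $l$-th trial starts at the time $s_l$ at which the previous one ends, with $s_1=s$. It applies the $l$-th gain for $h$ periods, but ends early if $|x|$ reaches $\Lambda^ly$. The gain is \emph{accepted} if this level is not reached and $h^{-1}\sum_{0\le k<h}|x(s_l+k)|^2\le C_1$. The search stops at the first acceptance. It lasts at most $(r+1)h$ periods, during which $|x|\le\Lambda^{r+1}y$.

\begin{lemma}\label{lem:search}
There are $C_1$ and $\kappa_1\ge\kappa_0$ such that the following holds outside an event of probability $CN^{-4}$. If $s+(r+1)h\le N$, $y\le\log^2N$ and the list contains a good gain, then the search accepts a gain $K$ no later than the first good one, and $A-BK$ is $\kappa_1$-stable.
\end{lemma}
\begin{proof}
Condition on the past at the start of a trial. Let $x_k$ be the state that its gain would produce at time $s_l+k$ without interruption. Then $x_{k+1}=\Phi x_k+w_k$ with $|\Phi|\le C$. The $w_k$ are independent centred Gaussian vectors with a common covariance $\Sigma$, where $c_2\Id\preceq\Sigma\preceq C\,\Id$. For $\hat\Sigma=h^{-1}\sum_{k<h}x_kx_k^\top$,
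\[
\hat\Sigma-\Phi\hat\Sigma\Phi^\top-\Sigma=\frac{x_0x_0^\top-x_hx_h^\top}h+\frac1h\sum_{k<h}\big(\Phi x_kw_k^\top+w_kx_k^\top\Phi^\top+w_kw_k^\top-\Sigma\big).
\]
In the last sum, replace $x_k$ by zero when $|x_k|>\Lambda^{r+1}\log^2N$. This changes nothing if the level is not reached. The summands are then martingale differences with $L^{40}$ norm at most $C\log^2N$. By Burkholder's inequality, their average exceeds $c_2/4$ in norm with probability at most $Ch^{-20}\log^{80}N\le CN^{-4}$.

Discard these events for all trials, together with $\{\Omega>\log N\}$. For large $N$, each trial that does not reach its level then satisfies
\begin{equation}\label{emplyap}
\tfrac12c_2\Id\preceq\hat\Sigma-\Phi\hat\Sigma\Phi^\top\preceq C\,\Id .
\end{equation}
A good gain does not reach its level, by \eqref{iss}. For such a gain, \eqref{emplyap} gives $\tr\hat\Sigma\le C\sum_k|\Phi^k|^2$, which is bounded by a constant. We take this constant as $C_1$, so that good gains are accepted.

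For any accepted gain, \eqref{emplyap} gives $\frac12c_2\Id\preceq\hat\Sigma\preceq C_1\Id$ and $\Phi\hat\Sigma\Phi^\top\preceq(1-c_2/(2C_1))\hat\Sigma$. Hence $|\Phi^k|\le Ce^{-ck}$. Since $A-BK$ is periodic and bounded, it is $\kappa_1$-stable.
\end{proof}

The controller has four stages. Its experiments use the constants $c_0$ and $C_*$ that correspond to $\kappa=\kappa_1$.
\begin{enumerate}
\item Search the list $\mathcal K$. Keep the accepted gain $K$ until the next integer time.
\item With the gain $K$, select $\hat p$ as in Theorem~\ref{th:order}.
\item With the gain $K$ and $a=1$, run an experiment of length $M=\lceil\sqrt{N\hat p}\,\rceil$. Project $\hat A|_M$ in the norm $\|\cdot\|_{-1}$, and $\hat B|_{\hat p}$ in the norm $\|\cdot\|_2$, onto the ball $\{\|\cdot\|_\infty\le L\}$. Call the results $\tilde A$ and $\tilde B$. If this pair is stabilizable and its optimal gain is bounded by $\kappa_0$, let $\tilde K$ be that gain. Otherwise let $\tilde K=0$.
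\item Search the list formed by $\tilde K$ followed by $\mathcal K$. Apply the accepted gain until time $N$.
\end{enumerate}
For large $N$ the last search ends before time $N$, because $M\le N/2+1$.

A \emph{safeguard} takes over permanently if a search accepts no gain or if $|x|$ reaches $\log^2N$. It applies the gains of $\mathcal K$ cyclically, and changes gain when $|x|$ reaches $\Lambda\log^2N$, $\Lambda^2\log^2N$, and so on.

\begin{theorem}\label{th:upper}
Let Assumption~\ref{as} hold. There is a constant $C=C(n,m,L)$ and, for each $N\ge1$, a controller depending only on $(n,m,L,N)$ such that, for every $(A,B)\in\mathcal P_L$,
\[
R_N(A,B)\le C\min_{p\ge0}\big\{\sqrt{N(p+1)}+N\|B-B|_p\|_2^2\big\}.
\]
\end{theorem}
\begin{proof}
For $N$ below a constant, $u=0$ has bounded regret. For larger $N$ we use the controller above. By \eqref{square}, it suffices to bound $D_N$. Note that $\Upsilon_N(B)\ge\sqrt N$.

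\emph{The run without safeguard.} Consider the four stages alone, stopped if a search accepts nothing. Define $\delta$ by \eqref{delta}. Let $\mathcal E_1$ be the event that the first search accepts a gain with $\kappa_1$-stable closed loop. Let $\mathcal E_2\subset\mathcal E_1$ be the event that, in addition, the second search starts with $|x|\le\log^2N$ and accepts a gain $K'$ with $\kappa_1$-stable closed loop, where $K'=\tilde K$ if $\delta\le\delta_0$. Each event is determined by the past at the end of the corresponding search. On $\mathcal E_2$, the searches contribute at most $Ch\log^4N\le C\sqrt N$ to $\int|u+K_*x|^2$.

Each remaining phase starts at some time $s$ and uses a $\kappa_1$-stable closed loop. Conditionally on the past at its start,
\begin{equation}\label{moment}
\E|x(t)|^2\le C+Ce^{-c(t-s)}|x(s)|^2 .
\end{equation}
Condition on the past at the end of the first search, and assume $\mathcal E_1$. By \eqref{moment}, Stages 2 and 3 start from states with second moment at most $C\log^2N$, so Theorem~\ref{th:order} applies. The length $M$ is known at the start of Stage 3. By \eqref{moment} and $\|a\|_2\le3$, the time between the searches contributes in expectation at most
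\[
C(\log^2N+\sqrt N+\E M)\le C\,\Upsilon_N(B).
\]

The ball in Stage 3 is convex and weakly compact in $L^2$, so it is closed for both norms. It contains the true coefficient, so the projections do not increase the errors. We apply Theorem~\ref{th:id} conditionally on the past at the start of Stage 3. Since $N\hat p/M\le\sqrt{N\hat p}$, Theorem~\ref{th:order} gives
\begin{equation}\label{deltabound}
N\,\E[\delta^2\mathbf 1_{\mathcal E_1}]\le C\,\E\Big[\big(\sqrt{N\hat p}+N\|B-B|_{\hat p}\|_2^2\big)\mathbf 1_{\mathcal E_1}\Big]+C\le C\,\Upsilon_N(B).
\end{equation}

On $\mathcal E_2$ we have $\|K'-K_*\|_2\le C\delta$. This follows from Proposition~\ref{prop:pert} if $\delta\le\delta_0$, and from the boundedness of both gains otherwise. By \eqref{moment}, the time after the second search contributes at most $C\log^4N+CN\delta^2$ in conditional expectation. With \eqref{deltabound}, the run without safeguard satisfies
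\[
\E\Big[\mathbf 1_{\mathcal E_2}\int_0^N|u+K_*x|^2dt\Big]\le C\,\Upsilon_N(B).
\]

\emph{The actual run.} Let $\mathcal E=\mathcal E_2\cap\{\Omega\le\log N\}$. On $\mathcal E_1\cap\{\Omega\le\log N\}$, the second search starts with $|x|\le C\log N$, by \eqref{iss}. If $\delta\le\delta_0$, then $\tilde K$ is good, by Proposition~\ref{prop:pert}. Two applications of Lemma~\ref{lem:search} thus give $\Prob(\mathcal E^c)\le CN^{-4}$. On $\mathcal E$, the bound \eqref{iss} gives $|x|\le C\log N<\log^2N$ throughout. The safeguard is then never used, and the two runs coincide.

It remains to treat $\mathcal E^c$. By \eqref{iss}, once the last level reached exceeds $\Omega$, the safeguard never abandons a good gain. So $|x|\le\Lambda^{r+1}\max(\log^2N,\Omega)$ on every path of the actual run. By Cauchy--Schwarz, the event $\mathcal E^c$ contributes to $D_N$ at most
\[
CN\big(\E(\log^2N+\Omega)^4\big)^{1/2}\,\Prob(\mathcal E^c)^{1/2}\le C .\qedhere
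\]
\end{proof}

\subsection{Optimality}

We use perturbations that leave the optimal closed loop unchanged, as Simchowitz and Foster \cite{SF} do for time-invariant plants. We also use the following formula \cite{KZZ}, \cite[Ch.~16]{LS}. Let $\sigma$ be independent of $W$, and let $x$ be the unique strong solution of $dx=b_t(\sigma,x)dt+dW$, $x(0)=0$, where $b$ is nonanticipative and $\E\int_0^N|b_t|^2dt<\infty$. Then the mutual information between $\sigma$ and the path of $x$ on $[0,N]$ is
\begin{equation}\label{kzz}
\tfrac12\,\E\int_0^N\big|b_t-\E[b_t\mid x(s),\,s\le t]\big|^2dt .
\end{equation}

\begin{theorem}\label{th:lower}
Let $(\bar A,\bar B)$ be a stabilizable pair with optimal gain $\bar K$. There are $c,C>0$ and $\varepsilon_0\in(0,1]$, depending only on this pair, with the following property. For all $N\ge1$, $p\ge0$ and $0<\varepsilon\le\varepsilon_0$, and for every controller, there is a real trigonometric polynomial $\Delta$ of degree at most $p$, with $\|\Delta\|_\infty\le\varepsilon$, such that
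\[
R_N(\bar A+\Delta\bar K,\ \bar B+\Delta)\ge c\min\big\{N\varepsilon^2,\sqrt{N(p+1)}\big\}-C .
\]
\end{theorem}
\begin{proof}
Constants in this proof depend on $(\bar A,\bar B)$. Put $\ell=p+1$ and $\bar F=\bar A-\bar B\bar K$, and let $\bar P$ be the Riccati solution of this pair.

\emph{Step 1: a family of plants.} Fix an $n\times m$ matrix $E$ with $|E|=1$. For $\sigma\in\R^\ell$, let
\[
\Delta^\sigma(t)=\frac\varepsilon\ell\sum_{l=0}^{\ell-1}\sigma_l\,\mathsf F_\ell(t-l/\ell)\,E .
\]
This has degree at most $p$. The translated kernels are nonnegative and sum to $\ell$, so $\|\Delta^\sigma\|_\infty\le\varepsilon$ for $\sigma\in[-1,1]^\ell$. In Parseval's identity, pair the frequencies $k$ and $k-\ell$. Since $(1-k/\ell)^2+(k/\ell)^2\ge1/2$, we get $\|\Delta^\sigma\|_2^2\ge\varepsilon^2|\sigma|^2/(2\ell)$.

Let $\Xi$ be a maximal $\sqrt\ell/9$-separated subset of $[-1,1]^\ell$. A ball of radius $\sqrt\ell/9$ has volume at most $(\sqrt{2\pi e}/9)^\ell\le2^{-\ell}$. So $\Xi$ has at least $4^\ell$ points, and $\|\Delta^\sigma-\Delta^{\sigma'}\|_2\ge\varepsilon/13$ for distinct points of $\Xi$.

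For $\sigma\in\Xi$, put $(A^\sigma,B^\sigma)=(\bar A+\Delta^\sigma\bar K,\bar B+\Delta^\sigma)$. Then $A^\sigma-B^\sigma\bar K=\bar F$. Hence \eqref{unif} holds uniformly for the Riccati solutions $P^\sigma$, with optimal gains $K^\sigma$ and closed loops $F^\sigma$. On each of these plants the gain $\bar K$ has cost matrix $\bar P$, and completing the square gives
\[
\bar P(t)-P^\sigma(t)=\int_t^\infty\Phi_{\bar F}(s,t)^\top(K^\sigma-\bar K)^\top(K^\sigma-\bar K)\Phi_{\bar F}(s,t)\,ds .
\]
By Remark~\ref{rem:norm} and Proposition~\ref{prop:pert}, $\|K^\sigma-\bar K\|_2\le C\varepsilon$ if $\varepsilon_0$ is small. So $\|\bar P-P^\sigma\|_\infty\le C\varepsilon^2$ and $\|K^\sigma-\bar K-(\Delta^\sigma)^\top\bar P\|_\infty\le C\varepsilon^2$. As $\bar P\succeq c\,\Id$, reducing $\varepsilon_0$ gives
\begin{equation}\label{sep}
\|K^\sigma-\bar K\|_\infty\le C\varepsilon,\qquad\|K^\sigma-K^{\sigma'}\|_2\ge c\,\varepsilon\quad(\sigma\ne\sigma').
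\end{equation}

Write $D_N^\sigma$ for $D_N$ on the plant $\sigma$. We claim that there are $c_3\in(0,1]$ and $N_0$ such that
\begin{equation}\label{claim}
N\ge N_0\ \text{ and }\ N\varepsilon^4\le c_3\ell\quad\Longrightarrow\quad\max_{\sigma\in\Xi}D_N^\sigma\ge c_3N\varepsilon^2 .
\end{equation}
In Steps 2 and 3 we suppose that the hypotheses of \eqref{claim} hold and that its conclusion fails.

\emph{Step 2: small regret gives little information.} On the plant $\sigma$, write $x=x^\circ+\tilde x$, where both terms start at zero and
\[
dx^\circ=F^\sigma x^\circ dt+dW,\qquad\dot{\tilde x}=F^\sigma\tilde x+B^\sigma(u+K^\sigma x).
\]
For any controller, stability of $F^\sigma$ gives
\begin{equation}\label{tilde}
\E|x^\circ(t)|^2\le C,\qquad\E|\tilde x(N)|^2+\E\int_0^N|\tilde x|^2dt\le CD_N^\sigma .
\end{equation}
With \eqref{sep}, the signal $w=u+\bar Kx$ therefore satisfies $\E\int_0^N|w|^2\le CN\varepsilon^2$. The drift of $x$ is $\bar Fx+\bar Bw+\Delta^\sigma w$. Given the seed, its first two terms are functions of the observed past. Take $\sigma$ uniform on $\Xi$. By \eqref{kzz}, the mutual information between $\sigma$ and the pair formed by the seed and the path is at most
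\[
\tfrac12\,\E\int_0^N|\Delta^\sigma w|^2dt\le CN\varepsilon^4\le Cc_3\ell .
\]
By Fano's inequality, every estimator of $\sigma$ errs with probability at least $1-(Cc_3\ell+\log2)/(\ell\log4)$. For small $c_3$ this is at least $1/4$.

\emph{Step 3: small regret reveals the plant.} Let $\hat\sigma$ minimize $\int_0^N|u+K^{\sigma'}x|^2$ over $\sigma'\in\Xi$. Suppose that $\hat\sigma\ne\sigma$, and put $H=K^{\hat\sigma}-K^\sigma$. The triangle inequality gives $\int_0^N|Hx|^2\le4\int_0^N|u+K^\sigma x|^2$.

Let $\hat\Sigma(\theta)=N^{-1}\sum_{k<N}x^\circ(\theta+k)x^\circ(\theta+k)^\top$. For $N\ge2$ we have $\E\hat\Sigma(\theta)\succeq c\,\Id$. The process $x^\circ$ is centred Gaussian with exponentially decaying correlations, so Isserlis' formula gives $\E|\hat\Sigma(\theta)-\E\hat\Sigma(\theta)|^2\le C/N$. By \eqref{sep},
\[
\int_0^N|Hx^\circ|^2dt=N\int_0^1\tr(H\hat\Sigma H^\top)\,d\theta\ge N\varepsilon^2\Big(c-C\int_0^1|\hat\Sigma-\E\hat\Sigma|\,d\theta\Big).
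\]
Since $|Hx^\circ|^2\le2|Hx|^2+C\varepsilon^2|\tilde x|^2$, the event $\hat\sigma\ne\sigma$ implies
\[
c\le C\int_0^1|\hat\Sigma-\E\hat\Sigma|\,d\theta+\frac8{N\varepsilon^2}\int_0^N|u+K^\sigma x|^2dt+\frac CN\int_0^N|\tilde x|^2dt .
\]
The right side has mean at most $C(N^{-1/2}+c_3)$. For large $N_0$ and small $c_3$, Markov's inequality gives $\Prob(\hat\sigma\ne\sigma)<1/4$ on every plant of the family. This contradicts Step 2 and proves \eqref{claim}.

\emph{Step 4: from $D_N$ to $R_N$.} Fix $\sigma$ and an integer $k_0\ge1$. Let $P'$ be the optimal cost matrix of the noise-free plant on $[0,k_0]$. Along the optimal path from $x_0$ we have $\int|x|^2\le C|x_0|^2$, so $|x|^2\le C|x_0|^2/k_0$ at some time. Switching to $K^\sigma$ at that time shows that $P^\sigma(0)\preceq P'+(C/k_0)\Id$.

Put $N'=N-k_0$. By Jensen's inequality, the expected cost on $[N',N]$ is at least $\E[x(N')^\top P'x(N')]$. Using \eqref{square} and \eqref{tilde} at time $N'$, we obtain
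\[
R_N(A^\sigma,B^\sigma)\ge D_{N'}^\sigma-\frac C{k_0}(1+D_{N'}^\sigma)-Ck_0 .
\]
For a large fixed $k_0$, the right side is at least $\frac12D_{N'}^\sigma-C$. Now apply \eqref{claim} at the horizon $N'$, with $\varepsilon$ replaced by $\min\{\varepsilon,(c_3\ell/N')^{1/4}\}$. This proves the theorem for $N\ge N_0+2k_0$. Smaller $N$ are covered by enlarging $C$.
\end{proof}

We can now answer Problem~\ref{pb}. For a nonincreasing sequence $\beta=(\beta_p)_{p\ge0}$ in $[0,1]$, define
\begin{align*}
\mathcal P_L(\beta)&=\{(A,B)\in\mathcal P_L:\ \|B-B|_p\|_2\le\beta_p\text{ for all }p\},\\
\Upsilon_N(\beta)&=\min_{p\ge0}\big\{\sqrt{N(p+1)}+N\beta_p^2\big\}.
\end{align*}

\begin{corollary}\label{cor}
Let Assumption~\ref{as} hold with $L\ge\sqrt n$. There are $c,C,N_0$, depending only on $(n,m,L)$, such that for all $N\ge N_0$ and all such $\beta$,
\[
c\,\Upsilon_N(\beta)\le\inf_{\text{controllers}}\ \sup_{(A,B)\in\mathcal P_L(\beta)}R_N(A,B)\le C\,\Upsilon_N(\beta).
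\]
The controller of Theorem~\ref{th:upper} attains the upper bound for all $\beta$ simultaneously. The lower bound holds even if $A=-\Id$ is known.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{th:upper}. For the lower bound, let $p$ be the least index with $N\beta_p^2\le\sqrt{N(p+1)}$. Then $\Upsilon_N(\beta)\le2\sqrt{N(p+1)}$. Set $\beta_{-1}=1$. By the choice of $p$, we have $N\beta_{p-1}^2\ge\sqrt{N(p+1)/2}$.

Apply Theorem~\ref{th:lower} to $(\bar A,\bar B)=(-\Id,0)$, for which $\bar K=0$, with $\varepsilon=\varepsilon_0\beta_{p-1}$. The resulting plant $(-\Id,\Delta)$ lies in $\mathcal P_L$, with the zero gain. The truncation errors of $\Delta$ are at most $\beta_{p-1}$ below order $p$ and vanish from order $p$ on, so the plant lies in $\mathcal P_L(\beta)$. Its regret is at least $c\sqrt{N(p+1)}-C$, and the additive constant is absorbed for large $N$.
\end{proof}

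\begin{remark}
The lower bounds are worst-case statements. A controller with more prior information, such as a parametric form of $(A,B)$, can do better on particular plants. Theorem~\ref{th:lower} shows, however, that the obstruction is present near every stabilizable plant when $A$ is only known to be bounded.
\end{remark}

\section{Illustrative examples}

We evaluate the bounds in three situations, all under Assumption~\ref{as} with $L\ge\sqrt n$ and for large $N$.

\subsection{An input matrix of finite phasor order}

Let $B$ have degree at most $p_0$, and take $\beta_p=1$ for $p<p_0$ and $\beta_p=0$ otherwise. The minimax regret is then of order $\min\{N,\sqrt{N(p_0+1)}\}$. It is attained without knowing $p_0$, however many phasors $A$ has.

\subsection{An input matrix of infinite phasor order}

Balancing the two terms of $\Upsilon_N(\beta)$ gives the following orders, for fixed $\alpha,s>0$.
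\begin{center}
\begin{tabular}{c|c|c}
Truncation error $\beta_p$ & Balancing order $p$ & Minimax regret\\ \hline
$e^{-\alpha p}$ & $\log N$ & $\sqrt{N\log N}$\\
$(p+1)^{-s}$ & $N^{1/(4s+1)}$ & $N^{(2s+1)/(4s+1)}$
\end{tabular}
\end{center}
For $s=1$ the exponent is $3/5$, as in the nonperiodic problem of \cite{LGK}. If all $N$ periods were spent on identification, Theorem~\ref{th:id}(ii) would suggest the order $N^{1/(2s+1)}$. Control calls for fewer harmonics, because the probing has to be paid for.

\subsection{Hill's equation}

Consider \eqref{sys} with
\[
A(t)=\begin{pmatrix}0&1\\a_{21}(t)&0\end{pmatrix},\qquad B(t)=\begin{pmatrix}0\\b_2(t)\end{pmatrix},
\]
where $a_{21}$ and $b_2$ are bounded and $b_2$ is not almost everywhere zero. The second component of a nonzero adjoint solution has isolated zeros. So the pair is controllable over every period, hence stabilizable, and it lies in $\mathcal P_L$ for large $L$.

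If $b_2=1$, the regret is $O(\sqrt N)$ for every bounded stiffness $a_{21}$, including a square wave that causes parametric resonance. By Theorem~\ref{th:lower} with $p=0$, this order cannot be improved uniformly over nearby plants with constant $B$. If $b_2$ is a triangular wave, then $\|B-B|_p\|_2^2=O(p^{-3})$ and the regret is $O(N^{4/7})$. If $b_2$ is a rectangular pulse train, then $\|B-B|_p\|_2^2=O(1/p)$ and the regret is $O(N^{2/3})$. For a common $L$, the same controller achieves all three bounds.

\section{Conclusion}

For LTP systems with known period, exactly measured state, standard white process noise and a known bound $L$, we have determined the order of the minimax LQ regret for every decay of the truncation error of the input matrix. The state matrix only needs to be bounded. For a given horizon, a pilot of about $2\sqrt N$ periods selects a truncation order that performs within a constant factor of the best one. Noisy state measurements, such as those in the simulations of \cite{VRID}, are not covered by our analysis. It also remains to replace the finite net and the multiscale envelope by constructions with moderate constants.

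\end{document}
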